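# Interpreting Knowledge-based Programs over Two Imperfect Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The must/can interpretation of Knapp, Mühlberger, and Reus assigns a least fixed point to every knowledge-based program. When this fixed point is decided, it is the program's unique solution. We determine how far the method reaches beyond synchrony for finite-state programs with non-temporal guards and two agents, each of which sees a local clock. Decidedness is decidable if the clocks stay a bounded distance apart. It is $\Pi^0_2$-complete if they may drift, at however small a rate, $\Sigma^0_3$-complete if they may also stop for good, and $\Pi^1_1$-complete without timing assumptions. The lower bounds hold for every criterion that accepts all decided programs and none with several solutions. For clocks that drift and may stop, the iteration closes before $\omega^2$, and this bound is optimal. The decided programs of this class realise exactly the computable schedules, whereas its uniquely solvable programs realise exactly the hyperarithmetical ones. Hence the incompleteness of the method cannot be removed by rewriting programs within the class.

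## 1 Introduction

In a knowledge-based program [6], the guard of an action may ask what an agent knows. The answer depends on the reachable states, and these depend on the guards, so a program can have no solution, one, or many. Knapp, Mühlberger, and Reus [12] approach this circle by iterating a monotone operator on a lower ("must") and an upper ("can") bound for the transition relation. If the bounds meet, the program is *decided* and has exactly one solution. They show by examples that the converse fails, allow the iteration to be transfinite, and ask for criteria for decidedness beyond synchrony. We study these points in a setting where synchrony can be relaxed by degrees: a finite-state program whose two agents have a clock each.

Take two agents $a$ and $b$ that see nothing but their own clocks, both starting at 0. The command `tick(x,y)` advances the clocks by $x$ and $y$, the signs `+` and `*` denote non-deterministic repetition, and $\mathsf M_i\varphi$ says that $i$ deems $\varphi$ possible. The flags are initially false. Setting `p` takes one tick of $b$'s clock, and setting `q` one tick of $a$'s.

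```
if  tick(1,1);                        p ← true
[]  tick(1,1)+;             M_b q  →  p ← true
[]  tick(1,2)+;             M_a p  →  q ← true
[]  tick(2,1); tick(3,2)*;  M_a p  →  q ← true   fi
```

The program never reads or resets a clock. Yet $a$ deems `p` possible at local time $n\ge1$ exactly if $n=1$ or $a$ deems it possible at time $f(n)$, where $f(2m)=m$ and $f(2m+1)=3m+2$. The program is therefore decided if, and only if, the Collatz conjecture holds.

Now let a clock also be able to stop. Its owner then cannot distinguish between infinitely many states, and the iteration may continue past stage $\omega$. We show that this has very different effects on decided programs and on uniquely solvable ones. The former still have computable solutions, while the solution of one of the latter encodes the true sentences of arithmetic.

*Related Work.* Fagin et al. [6] give sufficient conditions for unique solvability, synchrony among them, and classify its complexity over finite state spaces. For agents that see their current observation and a common clock, van der Meyden [15] constructs finite-state implementations; Huang and van der Meyden [9] give a symbolic synthesis procedure. Our model replaces this common clock by local ones. De Haan et al. [5] treat asynchronous programs by a transfinite, non-monotone iteration. Knapp et al. [12] prove that their must/can operator on rule systems is continuous when all indistinguishability classes are finite. We know of no earlier bounds for knowledge-based programs over local clocks. In timed automata, independently evolving clocks are known to cause undecidability [1].

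The must/can operator on rule systems is Fitting's operator [7]. For unrestricted logic programs, $\Pi^1_1$-completeness and the closure ordinal $\omega_1^{\mathrm{CK}}$ are classical [2,7]. We use the prime-power coding of Minsky [16] and Conway [4], with which Kurtz and Simon [14] proved the generalised Collatz problem $\Pi^0_2$-complete, and we use recurrence as a source of high undecidability, as Harel does [8]. Closest in form are the theorems of Jeż and Okhotin that unique solutions of equations with sums of sets are the computable sets over $\mathbb N$ [10] and the hyperarithmetical sets over $\mathbb Z$ [11]. Our constructions for drifting and stopping clocks have no sums of sets at their disposal. The counting argument in Lemma 3 resembles the width argument of Kupferman and Vardi for run graphs of automata [13].

*Contributions.* After recalling the constructive interpretation, we introduce clocked programs and state an exact classification for four timing assumptions (Sect. 2). We then give the upper bounds (Sect. 3). The main one says that, although a stopping clock creates infinitely many infinite indistinguishability classes, only finitely many limit stages are needed and the derivable knowledge remains computably enumerable (c.e.). For the lower bounds we realise rule systems by programs with almost perfect clocks (Sect. 4). This shows that all bounds are tight, and it separates decided from uniquely solvable programs by their behaviours (Sect. 5). The proofs are in Apps. A–C.

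## 2 Constructive Interpretation and Clocked Programs

We first summarise the notions of [12] that we need, and then add clocks.

### 2.1 Constructive Interpretation

Formulæ are built from propositions by the Boolean connectives, $\mathsf K_i$, and $\mathsf M_i=\neg\mathsf K_i\neg$. We write $\operatorname{nnf}(\varphi)$ for the negation normal form of $\varphi$. An *epistemically guarded transition system* $\Gamma$ has a set $S$ of labelled states, initial states, accessibility relations $E_i$, and *transitions* $(s,s')$ with guards. Several guards on one transition can be joined by disjunction, so we assume that each transition has one guard.

For $T\subseteq S^2$, let $\mathrm{Reach}(T)$ be the set of states reachable along $T$ from an initial state. The set $T$ is a *solution* if it consists of exactly those transitions whose source lies in $\mathrm{Reach}(T)$ and satisfies the guard in the Kripke structure on $\mathrm{Reach}(T)$.

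For a pair $Y=(Y_\mu,Y_\nu)$ of subsets of $S^2$, satisfaction of formulæ in negation normal form has the usual propositional clauses and the following modal ones:

- $Y,s\models\mathsf K_i\chi$ if $Y,s'\models\chi$ for all $s'\in\mathrm{Reach}(Y_\nu)$ with $(s,s')\in E_i$;
- $Y,s\models\mathsf M_i\chi$ if $Y,s'\models\chi$ for some $s'\in\mathrm{Reach}(Y_\mu)$ with $(s,s')\in E_i$.

A transition from $s$ with guard $\varphi$ belongs to $(\Gamma^Y)_\mu$ if $s\in\mathrm{Reach}(Y_\mu)$ and $Y,s\models\operatorname{nnf}(\varphi)$. It belongs to $(\Gamma^Y)_\nu$ if $s\in\mathrm{Reach}(Y_\nu)$ and $Y,s\not\models\operatorname{nnf}(\neg\varphi)$. We use these definitions for all states and all pairs.

Write $Y\sqsubseteq Y'$ if $Y_\mu\subseteq Y'_\mu$ and $Y_\nu\supseteq Y'_\nu$. Satisfaction and the operator $Y\mapsto\Gamma^Y$ are monotone in this order. The transfinite iteration $(Y_\alpha)$ from $Y_0=(\emptyset,S^2)$ reaches the least fixed point $\mu\Gamma$, and the first $\alpha$ with $Y_\alpha=\mu\Gamma$ is the *closure ordinal*. The solutions are the sets $T$ for which $(T,T)$ is a fixed point. We call $\Gamma$ *decided* if $\mu\Gamma$ has this form; it then has exactly one solution [12].

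### 2.2 Clocked Programs

A *clocked program* has two agents $a,b$ and a finite set $Q$ of labelled control states, some of them initial. It has equivalences $\sim_a,\sim_b$ on $Q$ and finitely many *steps* $(q,\varphi,\delta,q')$, where $\varphi$ is a guard and $\delta\in\{(1,1),(1,0),(0,1)\}$ says which clocks tick.

The program denotes a guarded transition system with states $(q,m,n)\in Q\times\mathbb N^2$. We call $m$ the *$a$-time* and $n$ the *$b$-time*. Both are initially 0, and a step adds $\delta$ to them. Agent $i$ cannot distinguish states with $\sim_i$-equivalent control states and equal $i$-times; we write $[q,t]_i$ for such a class. As the visible behaviour of a solution we take its *schedule*: the set of $a$-times of the reachable states labelled with a fixed proposition $\mathit{out}$.

A *run* is a finite path of transitions from an initial state, with the guards ignored. Only finitely many runs lead to any given state. We distinguish four increasing classes of programs, the first three given together with a bound $d\geq1$:

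- *bounded skew*: on all runs the two times differ by at most $d$;
- *drifting*: on no run is a clock silent for $d$ consecutive steps;
- *fail-stop*: on no run does a clock tick after being silent for $d$ consecutive steps;
- *arbitrary*: no condition.

**Theorem 1.** *For clocked programs the following table holds. The ordinal bounds are optimal, and the last two columns give the exact classes of schedules.*

| Clocks | Decidedness | Closure ordinals | Decided programs | Uniquely solvable programs |
|---|---|---|---|---|
| bounded skew | decidable | $\le\omega$ | ultimately periodic | ultimately periodic |
| drifting | $\Pi^0_2$-complete | $\le\omega$ | computable | computable |
| fail-stop | $\Sigma^0_3$-complete | $<\omega^2$ | computable | hyperarithmetical |
| arbitrary | $\Pi^1_1$-complete | $\le\omega_1^{\mathrm{CK}}$ | hyperarithmetical | hyperarithmetical |

*For each $k\ge2$, the lower bounds in the last three rows hold under the following restrictions. The agents see only their clocks, and modalities are not nested. The clock of $a$ ticks in every step. The clock of $b$ misses at most one of any $k$ consecutive steps, except that it may stop for good in the third row and start late in the fourth.*

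The theorem collects Props. 1–5 below.

If both clocks tick in every step, induction on time shows that the program is decided. We do not use the more general synchrony lemma of [12], which needs a proviso. Indeed, let a blind agent guard the only transition, from an initial $\neg p$-state to a $p$-state, by $\mathsf M_ap\land\neg\mathsf M_ap$. Every two-valued interpretation is then synchronous, but the program is undecided.

## 3 Bounding the Constructive Interpretation

We first restate the interpretation as an induction on what the agents know at their local times. This settles the upper bounds for three of the classes and prepares the fail-stop case. The proofs are in App. A.

### 3.1 Knowledge Facts

Fix a finite, subformula-closed set $\Psi$ of formulæ in negation normal form. Let it contain $\mathsf M_a\mathit{out}$, $\mathsf K_a\neg\mathit{out}$, and both $\operatorname{nnf}(\varphi)$ and $\operatorname{nnf}(\neg\varphi)$ for every guard $\varphi$.

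An *$i$-item* is a pair $(\psi,q)\in\Psi\times Q$ in which $\psi$ has the form $\mathsf K_i\chi$ or $\mathsf M_i\chi$. A *fact* $(\psi,q,t)$ is an $i$-item together with a time, and it asserts $\psi$ on $[q,t]_i$. Let $\mathrm{Kn}(Y)$ be the set of facts true in $Y$. For a set $F$ of facts, let $F_i(t)$ be the set of its $i$-items at time $t$.

For sets $\sigma$ of $a$-items and $\tau$ of $b$-items, write $q,\sigma,\tau\vdash\chi$ if $\chi$ evaluates to true in the following way. Literals are read from the label of $q$, and an outermost modal subformula $\psi$ is true exactly if $(\psi,q)\in\sigma\cup\tau$. Write $F,(q,m,n)\vdash\chi$ for $q,F_a(m),F_b(n)\vdash\chi$. Thus $Y,s\models\chi$ is equivalent to $\mathrm{Kn}(Y),s\vdash\chi$.

With respect to $F$, a transition from $s$ with guard $\varphi$ is *enabled* if $F,s\vdash\operatorname{nnf}(\varphi)$, and *blocked* if $F,s\vdash\operatorname{nnf}(\neg\varphi)$. A state is *certain* if a run of enabled transitions leads to it, and *excluded* if every run to it contains a blocked transition. These four conditions are *finitary*: each is monotone in $F$ and can be computed from a known finite part of $F$.

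Let $\mathrm{Tr}(F)$ be the pair whose lower bound consists of the enabled transitions with certain source, and whose upper bound consists of the unblocked transitions with non-excluded source. Define a monotone operator $\Theta$ on sets of facts, with stages $\Theta^\alpha$:

- $(\mathsf M_i\chi,q,t)\in\Theta(F)$ if $F,s\vdash\chi$ for some certain $s\in[q,t]_i$;
- $(\mathsf K_i\chi,q,t)\in\Theta(F)$ if $F,s\vdash\chi$ for all non-excluded $s\in[q,t]_i$.

For a limit ordinal $\lambda$, put $G_\lambda=\bigcup_{\alpha<\lambda}\mathrm{Kn}(Y_\alpha)$.

**Lemma 1.**

*(a) The maps $\mathrm{Kn}$ and $\mathrm{Tr}$ are mutually inverse, monotone bijections between the fixed points of $Y\mapsto\Gamma^Y$ and those of $\Theta$. In particular, $\mu\Gamma=\mathrm{Tr}(\mu\Theta)$.*

*(b) For a limit $\lambda$ and $\alpha<\lambda$, we have $\Theta(\mathrm{Kn}(Y_\alpha))\subseteq G_\lambda$. If $\mu\Theta\subseteq G_\lambda$, then $Y_\lambda=\mu\Gamma$.*

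*(c) If $\Psi$ has no nested modalities and $Y_\alpha=\mu\Gamma$, then $\Theta^{\alpha+1}=\mu\Theta$.*

**Proposition 1.** *The upper bounds of Theorem 1 hold for arbitrary and for drifting clocks. The row for bounded skew holds in full.*

### 3.2 Fail-stop Clocks

In a fail-stop program, the $n$-th tick of a clock occurs within the first $dn$ steps. Put $\hat n=d(n+1)$. Then a run to $(q,m,n)$ with $m\ge\hat n$ passes through a state $(r,\hat n,n)$ and afterwards ticks only $a$'s clock. The guards on this last stretch depend on $n$ only through $F_b(n)$, which has finitely many possible values. We can therefore fold the stretches for all $n$ into one graph of bounded width.

Let $\Lambda$ be the finite set of tuples $(\mathsf K_i\chi,q,\tau,r)$ in which $(\mathsf K_i\chi,q)$ is an $i$-item, $\tau$ is a set of $i$-items, and $r\in Q$. A *node* is an element of $\Lambda\times\mathbb N$, and its second component is its *column*. We give the definitions for $i=b$; the case $i=a$ is symmetric.

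The node $((\mathsf K_b\chi,q,\tau,r),m)$ is *clear* for $F$ if $q\not\sim_b r$ or $r,F_a(m),\tau\vdash\chi$. For every step $(r,\varphi,(1,0),r')$ it has an edge to $((\mathsf K_b\chi,q,\tau,r'),m+1)$. This edge is *cut* if $r,F_a(m),\tau\vdash\operatorname{nnf}(\neg\varphi)$. A node is *safe* if it, and every node reachable from it along uncut edges, is clear. Let $F^+$ consist of $F$ and the nodes that are safe for $F$.

For a set $H$ of facts and nodes, all these notions refer to the facts in $H$. The following finitary rules derive elements from $H$.

- **(R1)** Derive an $\mathsf M$-fact under the condition used in $\Theta$.
- **(R2)** Derive $(\mathsf K_b\chi,q,n)$ if both of the following hold, and symmetrically for $a$.
  - Every non-excluded $s\in[q,n]_b$ with $a$-time below $\hat n$ has $H,s\vdash\chi$.
  - For every $r\in Q$ with $(r,\hat n,n)$ not excluded, $H$ contains $((\mathsf K_b\chi,q,\tau,r),\hat n)$ for some $\tau\subseteq H_b(n)$.
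- **(R3)** Derive a node if it is clear and each of its edges is cut or ends in $H$.

Write $\mathrm{cl}(H)$ for the closure of $H$ under the rules. If $H$ is c.e., then so is $\mathrm{cl}(H)$, uniformly.

**Lemma 2.** *For a fail-stop program, $H^*=(\mu\Theta)^+$ is the least set that is closed under the rules and contains all nodes that are safe for it.*

Safety is thus the only infinitary ingredient. We measure how often it is needed by the *thickness*
$$\theta(H)=\liminf_{m\to\infty}\,|\{x\in\Lambda\mid(x,m)\in H\}|\ \le\ |\Lambda| .$$

**Lemma 3.** *Let $H$ be closed under the rules, and suppose that some node outside $H$ is safe for $H$. Then there is a set $Z$ of nodes safe for $H$ with $\theta(H\cup Z)>\theta(H)$. If $H$ is c.e., there is moreover a c.e. set $Z'\subseteq Z$ with $Z\subseteq\mathrm{cl}(H\cup Z')$.*

**Proposition 2.** *For a fail-stop program, the closure ordinal is at most $\omega\cdot(|\Lambda|+1)$, the bound $(\mu\Gamma)_\mu$ is c.e., and the bound $(\mu\Gamma)_\nu$ is co-c.e. If the program is decided, its solution and its schedule are computable. Decidedness of fail-stop programs is in $\Sigma^0_3$.*

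## 4 Rule Systems as Clocked Programs

Knapp et al. translate programs into rule systems with positive and negative premisses. For the lower bounds we translate in the opposite direction, and then show how to compute with the rules that clocks can realise. The proofs are in App. B.

### 4.1 Realising Rule Schemata

A *rule system* $R$ is a set of rules $x\leftarrow\pm x_1,\dots,\pm x_r$ over a set of atoms, where $\pm$ marks an optional negation. A *valuation* makes each atom true, false, or undetermined; it is *total* if no atom is undetermined. The must/can operator $\check R$ gives each atom the disjunction of the bodies of its rules, evaluated in Kleene's three-valued logic. It is monotone in the information order and preserves totality.

Auxiliary atoms can be *eliminated* from any such operator. Suppose that the atoms of a set $Z$ are ranked by natural numbers, and that the new value of each depends only on atoms outside $Z$ and on atoms of lower rank. By induction on rank, each valuation $I$ of the other atoms has a unique extension $I'$ that the operator fixes on $Z$. This extension is monotone in $I$, and it is total if $I$ is.

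The reduced operator maps $I$ to the restriction of $\check R(I')$. Its fixed points correspond to those of $\check R$, preserving order and totality. It also closes no later: by induction, stage $\alpha$ of $\check R$ lies below the extension of stage $\alpha$ of the reduced operator. Elimination can be repeated.

Our atoms have the form $v(n)$, for finitely many predicates $v$. We use three kinds of rule schemata, in which $m$ and $n$ range over $\mathbb N$:

- *affine*: $v(c_0m+f_0)\leftarrow\pm w_1(c_1m+f_1),\dots,\pm w_r(c_rm+f_r)$, where $r\ge0$, the $c_j$ and $f_j$ are natural numbers, and the $c_j$ are all positive or all zero;
- *tail*: $v(n)\leftarrow w(n+m)$;
- *pair*: $v(n+1)\leftarrow w(m),\,w'(m+n+1)$.

**Lemma 4.** *From $k\ge2$, a finite set $R$ of schemata, and a predicate $v_0$, one can compute a clocked program $\Gamma$ with the following properties.*

*(a) The solutions of $\Gamma$ correspond bijectively to the total fixed points of $\check R$. The schedule of a solution is $\{n\mid v_0(n)\}$ with finitely many elements removed.*

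*(b) $\Gamma$ is decided exactly if $\mu\check R$ is total. If $\Gamma$ closes at $\alpha$, then $\check R$ closes by $\alpha+1$.*

*(c) The agents see only their clocks, modalities are not nested, and $a$'s clock ticks in every step. The clock of $b$ misses at most one of any $k$ consecutive steps, except that it may stop for good if $R$ has tail schemata and start late if $R$ has pair schemata.*

*Any finite set can be added to the schedules without affecting the other properties.*

In particular, affine schemata yield drifting programs, and affine and tail schemata yield fail-stop programs, both with $d=2$.

### 4.2 Computing with Rule Schemata

Write $w[n]$ for $w(2^n)$, and let $\langle\cdot,\cdot\rangle$ be a computable pairing bijection. We say that schemata *define* $u$ from $w$ if all their conclusions use fresh predicates, all atoms of these predicates can be eliminated, and $u$ then takes the stated value for every three-valued valuation of $w$.

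**Lemma 5.** *The following predicates $u$ can be defined from $w$, effectively.*

*(a) By affine schemata, for a total computable $g$ and $\ell\in\{2,3\}$: $u(\ell^n)=w[g(n)]$, with $u$ false elsewhere.*

*(b) By affine schemata: $u(n)=w[n]$.*

*(c) By affine and tail schemata: $u[n]=\bigvee_{m\ge n}w[m]$.*

*(d) By affine and pair schemata: $u[n]=\bigvee_j w[\langle n,j\rangle]$.*

Part (a) is the usual coding of counter machines. Part (b) undoes the exponential coding, which is why we obtain exact classes of schedules.

We may now write finite systems of recursive equations $v[n]\equiv\Phi$. Here $\Phi$ is a Boolean combination of decidable conditions on $n$, terms $w[g(n)]$ with $g$ total computable, and, where the schemata permit, the disjunctions in (c) and (d). Tuples and finite sequences are coded bijectively as numbers.

## 5 Decided and Uniquely Solvable Programs

We now match the bounds of Sect. 3. All programs below come from Lemma 4, for any prescribed $k$, and obey the restrictions in Theorem 1. The proofs are in App. C.

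Our hard instances are either decided or have several solutions. Their hardness is therefore independent of the particular three-valued evaluation of guards.

**Proposition 3.** *Let $\mathcal C$ be a set of drifting programs that contains all decided ones and none with more than one solution. Then $\mathcal C$ is $\Pi^0_2$-hard. The corresponding sets of fail-stop programs are $\Sigma^0_3$-hard, and those of arbitrary clocked programs are $\Pi^1_1$-hard.*

So even for the smallest drift, every c.e. criterion that guarantees uniqueness misses some decided program.

**Proposition 4.** *For every $j\in\mathbb N$ there is a decided fail-stop program with closure ordinal at least $\omega\cdot j$. There is a clocked program with closure ordinal $\omega_1^{\mathrm{CK}}$.*

**Proposition 5.**

*(a) Every computable set is the schedule of a decided drifting program.*

*(b) Every hyperarithmetical set is the schedule of a uniquely solvable fail-stop program.*

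*(c) Every hyperarithmetical set is the schedule of a decided clocked program.*

The program in (b) is an infinite relative of the system $\Gamma_{nc}$ of [12], in which a contradictory guard rules out all but one outcome of a free choice. The incompleteness shown by $\Gamma_{nc}$ can be repaired by writing down its solution as an unguarded program. By Prop. 2, no fail-stop program repairs the following one.

**Corollary 1.** *Some fail-stop program has exactly one solution, and its schedule is the set of codes of the true sentences of arithmetic. No decided fail-stop program has this schedule, whatever its control states, observations, and guards.*

The re-interpretation step proposed in [12] for undecided programs does not help. When it succeeds it returns $(\mu\Gamma)_\nu$, which for a fail-stop program is co-c.e. and so has an arithmetical schedule.

## 6 Conclusions and Future Work

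For two agents with local clocks, decidedness has a complete effective test under bounded skew, and none under an arbitrarily small drift. Under three of our four timing assumptions, decided programs realise all schedules that uniquely solvable programs do. Fail-stop clocks are the exception: there the decided programs give only the computable sets among the hyperarithmetical ones.

Our fail-stop bound uses that only one clock runs on after the other has stopped, and we make no claim for more agents. Temporal guards and the exact complexity under bounded skew also remain to be studied.

## A Bounding the Constructive Interpretation

*Proof of Lemma 1.* The lower bound of $\Gamma^Y$ consists of the transitions that start in $\mathrm{Reach}(Y_\mu)$ and are enabled by $\mathrm{Kn}(Y)$. Its upper bound consists of those that start in $\mathrm{Reach}(Y_\nu)$ and are not blocked by $\mathrm{Kn}(Y)$.

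(a) By induction on the length of runs, $\Gamma^Y=Y$ is equivalent to $Y=\mathrm{Tr}(\mathrm{Kn}(Y))$. The certain states for $F$ are $\mathrm{Reach}(\mathrm{Tr}(F)_\mu)$, and the non-excluded ones are $\mathrm{Reach}(\mathrm{Tr}(F)_\nu)$. By induction on formulæ, $\Theta(F)=F$ is therefore equivalent to $F=\mathrm{Kn}(\mathrm{Tr}(F))$. Both maps are monotone, and the claim follows.

(b) Let $F=\mathrm{Kn}(Y_\alpha)$. A run of $j$ enabled transitions lies in $(Y_{\alpha+j})_\mu$, and no excluded state is reachable in $(Y_{\alpha+1})_\nu$. So each $\mathsf M$-fact of $\Theta(F)$ holds in some $Y_{\alpha+j}$, and each $\mathsf K$-fact holds in $Y_{\alpha+1}$.

A finitary condition that holds for $G_\lambda$ holds for some $\mathrm{Kn}(Y_\alpha)$ with $\alpha<\lambda$. The same two observations thus give $\mathrm{Tr}(G_\lambda)\sqsubseteq Y_\lambda$. With (a), this proves the second claim.

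(c) We have $Y_\alpha\sqsubseteq Y_{\alpha+1}$. Hence all transitions of $(Y_\alpha)_\mu$ are enabled by $\mathrm{Kn}(Y_\alpha)$. Also, by induction on its length, every run not blocked by $\mathrm{Kn}(Y_\alpha)$ lies in $(Y_{\alpha+1})_\nu$. Thus $Y_{\alpha+1}\sqsubseteq\mathrm{Tr}(\mathrm{Kn}(Y_\alpha))$.

Without nesting, $\Theta=\mathrm{Kn}\circ\mathrm{Tr}$, so transfinite induction gives $Y_\alpha\sqsubseteq\mathrm{Tr}(\Theta^\alpha)$. If $Y_\alpha=\mu\Gamma$, then $\mu\Theta=\mathrm{Kn}(Y_\alpha)\subseteq\Theta^{\alpha+1}$. ∎

Call $F$ *conclusive* if every transition is blocked, has an excluded source, or is enabled and has a certain source. This property is monotone in $F$, and for c.e. sets it is $\Pi^0_2$ in the index. By Lemma 1(a), $\Gamma$ is decided exactly if $\mu\Theta$ is conclusive.

*Proof of Proposition 1. Arbitrary clocks.* The program is decided exactly if every $F$ with $\Theta(F)\subseteq F$ is conclusive. This is a $\Pi^1_1$ condition.

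A monotone arithmetical operator on sets of numbers reaches its least fixed point by stage $\omega_1^{\mathrm{CK}}$ [19]. Lemma 1(b) gives $\Theta^\beta\subseteq\mathrm{Kn}(Y_{\omega\cdot\beta})$ by induction on $\beta$. Since $\omega\cdot\beta$ is computable whenever $\beta$ is, we get $\mu\Theta\subseteq G_{\omega_1^{\mathrm{CK}}}$, and Lemma 1(b) yields the ordinal bound.

Being a solution is an arithmetical property. A unique solution and its schedule are therefore $\Delta^1_1$, that is, hyperarithmetical [17].

*Drifting clocks.* A run into $[q,t]_i$ has fewer than $d(t+1)$ steps, so membership in $\Theta(F)$ is finitary. Hence $\mu\Theta$ is c.e., uniformly in the program, and decidedness is in $\Pi^0_2$. By Lemma 1(b), $G_\omega$ is closed under $\Theta$, and so $Y_\omega=\mu\Gamma$.

For a set $T$ of transitions, the solution condition at any one transition depends on a computable finite part of $T$. The solutions thus form a $\Pi^0_1$ class in Cantor space. If such a class has exactly one member, that member is computable. Its schedule is computable as well, since only finitely many runs end at each $a$-time.

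*Bounded skew.* By Lemma 1(a), fixed points contain only transitions that lie on runs. Such a transition is determined by its step, the difference of the two times, and the $a$-time. A set of them is thus a finite tuple of subsets of $\mathbb N$.

Reachability, satisfaction of a given formula, $\sqsubseteq$, and $\Gamma^Y=Y$ are then expressible in the monadic second-order logic of $(\mathbb N,+1)$. This logic is decidable, and the sets of numbers it defines are ultimately periodic [3]. So decidedness is decidable, and the schedule of a unique solution is ultimately periodic. The ordinal bound is inherited from drifting clocks.

Conversely, every ultimately periodic set is the schedule of an unguarded path leading into a cycle, with both clocks always ticking. This program is decided and closes at exactly $\omega$. ∎

*Proof of Lemma 2.* We show that the facts derived from $F^+$ by one rule application are exactly those of $\Theta(F)$. For $\mathsf M$-facts this holds by definition.

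Suppose that (R2) derives $(\mathsf K_b\chi,q,n)$. Let $s\in[q,n]_b$ be non-excluded, with $a$-time at least $\hat n$. An unblocked run to $s$ passes through some $(r,\hat n,n)$. This state is not excluded, so $((\mathsf K_b\chi,q,\tau,r),\hat n)$ is safe for some $\tau\subseteq F_b(n)$. The rest of the run traces a path from this node. None of its edges is cut, since otherwise the corresponding transition would be blocked. The last node of the path is therefore clear, and $F,s\vdash\chi$. States with smaller $a$-time are covered by the first condition of (R2).

Conversely, let the fact belong to $\Theta(F)$. The first condition of (R2) is immediate. For the second, choose $\tau=F_b(n)$. An edge is then cut exactly if the corresponding transition at $b$-time $n$ is blocked. So uncut paths from the node of a non-excluded state lead only to nodes of non-excluded states, and these nodes are clear.

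Nodes derived from $F^+$ by (R3) are safe for $F$. Hence $H^*$ has both properties in the lemma. If $H$ has them too and $F$ is its set of facts, then $F^+\subseteq H$, and so $\Theta(F)\subseteq F$. It follows that $H^*\subseteq F^+\subseteq H$. ∎

*Proof of Lemma 3.* Let $z\notin H$ be safe. Let $Z$ be the set of nodes reachable from $z$ along uncut edges without entering $H$, and let $Z_m$ be its part in column $m$. All nodes of $Z$ are safe, and hence clear. Since $H$ is closed under (R3), each of them has an uncut edge to a node outside $H$. So $Z_m\ne\emptyset$ for all large $m$. As $Z$ is disjoint from $H$, the thickness increases.

Now let $H$ be c.e., and let $H^t$ be the part enumerated in $t$ steps. Define $Z^t_m$ like $Z_m$, with $H^t$ in place of $H$. The finite set $Z^t_m$ is computable from $m$ and $t$, shrinks as $t$ grows, and eventually equals $Z_m$. Let $c=\liminf_m|Z_m|$, and choose $m_0$ such that $|Z_m|\ge c$ for all $m\ge m_0$. The set
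$$Z'=\bigcup\{Z^t_m\mid m\ge m_0,\ t\in\mathbb N,\ |Z^t_m|=c\}$$
is c.e. Each set in this union contains $Z_m$ and is no larger, so it equals $Z_m$. Thus $Z'\subseteq Z$, and $Z'$ contains $Z_m$ for infinitely many $m$.

Every edge from $Z_m$ is cut or ends in $H\cup Z_{m+1}$. Rule (R3) therefore derives $Z_m$ from $H\cup Z_{m+1}$. Backward induction from the columns contained in $Z'$ gives $Z\subseteq\mathrm{cl}(H\cup Z')$. ∎

*Proof of Proposition 2. Closure ordinal.* For a limit $\lambda$, let $H_\lambda=\bigcup_{\alpha<\lambda}\mathrm{Kn}(Y_\alpha)^+$. This is a subset of $H^*$, and its facts are $G_\lambda$. It is closed under the rules: any rule application uses only one $\mathrm{Kn}(Y_\alpha)^+$, so by the proof of Lemma 2 and by Lemma 1(b) its conclusion lies in $H_\lambda$.

If $H_\lambda\ne H^*$, then Lemmas 2 and 3 give a set $Z$ of nodes, safe for $G_\lambda$, that increases the thickness. Since $G_\lambda\subseteq\mathrm{Kn}(Y_\lambda)$, we have $Z\subseteq H_{\lambda+\omega}$. The thickness can increase at most $|\Lambda|$ times. So $H_\lambda=H^*$ for some $\lambda\le\omega\cdot(|\Lambda|+1)$, and then $Y_\lambda=\mu\Gamma$ by Lemma 1(b).

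*Enumerability.* Start with $H^{(0)}=\mathrm{cl}(\emptyset)$. As long as $H^{(j)}\ne H^*$, take a c.e. set $Z'_j$ from Lemma 3 and put
$$H^{(j+1)}=\mathrm{cl}(H^{(j)}\cup Z'_j).$$
These sets are c.e., lie in $H^*$, and have strictly increasing thickness. The sequence therefore ends with $H^*$, and $\mu\Theta$ is c.e. The claims on the two bounds follow from $\mu\Gamma=\mathrm{Tr}(\mu\Theta)$.

If the bounds coincide, the solution is computable and its schedule is c.e. A number $m$ then lies outside the schedule exactly if $(\mathsf K_a\neg\mathit{out},q,m)\in\mu\Theta$ for all $q$. So the complement of the schedule is c.e. too.

*Decidedness.* Consider finite lists of c.e. sets of nodes $Z'_0,\dots,Z'_{r-1}$, and define the sets $H^{(j)}$ as above. Require that every node of $Z'_j$ is safe for $H^{(j)}$, and that $H^{(r)}$ is conclusive. We have just seen that a decided program has such a list. Conversely, for any such list all $H^{(j)}$ lie in $H^*$, so the program is decided.

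A node is safe exactly if every finite path from it has a cut edge or ends in a clear node. The requirements on the list are therefore $\Pi^0_2$ in its indices, and the existence of a list is $\Sigma^0_3$. ∎

## B Rule Systems as Clocked Programs

*Proof of Lemma 4.* We take ${\sim_a}={\sim_b}=Q^2$ and give each proposition $p$ an *owner* $i\in\{a,b\}$. Guards are conjunctions of formulæ $\pm\mathsf M_ip$, where $i$ owns $p$. Let the modal members of $\Psi$ be the formulæ $\mathsf M_ip$ and $\mathsf K_i\neg p$ for all $p$ and their owners.

Such a program has a rule system of its own. The atom $p(t)$ stands for $\mathsf M_ip$ at $i$-time $t$. Every run to a $p$-state with $i$-time $t$ gives a rule for $p(t)$, whose premisses are the literals tested along the run.

Identify a valuation with the set of facts that contains, for all $q$, the fact $(\mathsf M_ip,q,t)$ when $p(t)$ is true and the fact $(\mathsf K_i\neg p,q,t)$ when $p(t)$ is false. Then $\Theta$ is precisely the must/can operator of this rule system. Moreover, $\mathrm{Tr}$ maps total valuations to pairs of the form $(T,T)$, and $\mathrm{Kn}$ maps such pairs to total valuations.

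By Lemma 1(a,c), it suffices to build a program whose rule system reduces to $R$ by elimination. Each predicate $v$ becomes a proposition owned by $a$, and the atom $v(n)$ of $R$ is placed at $a$-time $n+D$, for a large constant $D$. From now on, arguments denote actual times. The program is a disjoint union of the following components, each with its own initial state.

*Tracks.* Let $0\le x-y\le x/k$ and $0\le x'-y'\le x'/k$. The *track* $(x+x'm,\,y+y'm)$ is a path of $x$ steps to a junction, which carries a loop of $x'$ steps (no loop if $x'=0$). The clock of $a$ always ticks. The clock of $b$ misses steps $k,2k,\dots,(x-y)k$ of the path and steps $k,2k,\dots,(x'-y')k$ of the loop. Misses are thus at least $k$ steps apart, and the junction is visited at exactly the indicated times.

From the junction, one guarded step ticks both clocks and enters a labelled terminal state. All other steps are unguarded, and all other states are unlabelled.

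*Copying.* Let $c=c'$, or let $c,c'\ge k$ and $|c-c'|=1$. Suppose that $\min(f,f')\ge k(|f-f'|+2)$. We realise
$$v(cm+f)\leftarrow\pm w(c'm+f')\tag{$*$}$$
by two tracks and a fresh proposition $h$ owned by $b$. With $c''=\min(c,c')$ and $y=\min(f,f')-2$, these are:

- the track $(f'+c'm,\ y+c''m)$, with guard $\pm\mathsf M_aw$ and label $h$;
- the track $(f-1+cm,\ y+1+c''m)$, with guard $\mathsf M_bh$ and label $v$.

The hypotheses ensure that both tracks exist. Eliminating $h$ leaves $(*)$.

*Affine schemata.* Splitting $m$ by its residue modulo $k$, we may assume that the $c_j$ are all zero or all at least $k$. Copy each premiss $\pm w_j(c_jm+f_j+D)$ to a fresh atom $u_j(c_0m+f_0+D-1)$. For this, use a chain of rules $(*)$ through fresh propositions, changing the coefficient of $m$ by at most one each time.

All offsets in these chains can be chosen within a distance of $D$ that does not depend on $D$. So the hypotheses for $(*)$ hold once $D$ is large enough. Finally, add a track on which both clocks show $c_0m+f_0+D-1$, with guard $\bigwedge_j\mathsf M_au_j$ and label $v$.

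*Tail schemata.* Follow the track $(D+n,\,D-1+n)$ to its junction. Then tick only $a$ for any number $m$ of steps. Exit under the guard $\mathsf M_aw$, again ticking only $a$, to a state with a fresh label $h$ owned by $b$. This gives
$$h(D-1+n)\leftarrow w(D+n+m).$$
The track $(D-1+n,\,D-1+n)$ with guard $\mathsf M_bh$ and label $v$ passes this value to $v(D+n)$.

*Pair schemata.* Tick only $a$ for $D+m$ steps, with $m$ arbitrary, and tick both clocks from then on. Take one step guarded by $\mathsf M_aw$, then any number $n$ of unguarded steps, and then one step guarded by $\mathsf M_aw'$ to a state with a fresh label $h$ owned by $b$. This gives
$$h(n+2)\leftarrow w(D+m),\ w'(D+m+n+1).$$
A second component ticks only $a$ for $D-2$ steps and both clocks afterwards. At any of the times $(D+n,\,n+2)$ it may exit under the guard $\mathsf M_bh$ to a $v$-state. This passes the value to $v(D+n+1)$.

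*Output.* Let $a$ own $\mathit{out}$, put $f=k(D+2)$, and add $\mathit{out}(m+f)\leftarrow v_0(m+f+D)$, which is an instance of $(*)$. Any further time can be added to the schedule by a finite unguarded path on which both clocks tick.

No guard mentions $\mathit{out}$, the atoms $v(t)$ with $t<D$ have no rules, and the fresh atoms form finite chains. Eliminating all of these leaves $R$. ∎

*Proof of Lemma 5.* Kleene's connectives admit disjunctive normal forms, so affine schemata can express Boolean combinations of premisses. The rules $\mathit{pow}_\ell(1)\leftarrow{}$ and $\mathit{pow}_\ell(\ell m+\ell)\leftarrow\mathit{pow}_\ell(m+1)$ define the powers of $\ell$. Below, $N$ ranges over the positive integers.

(a) We use the familiar fact that $g$ is computed by a counter machine that halts from *every* configuration. To obtain one, keep the argument and a bound in two extra counters and work in rounds. A round clears the other counters, increases the bound, copies both values, and simulates a machine for $g$ while counting down the copy of the bound. If the simulation halts, everything but the result is cleared and the machine stops. Otherwise a new round begins. Each inner loop decreases a counter, so from any configuration the machine stops or begins a round. From there it stops because $g$ is total.

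Assign distinct primes to the counters, with the input in the counter for $\ell$ and the result in the counter for 2. Use one predicate for each instruction $x$, with the following rules:

- an increment of the counter for $\pi$, followed by $y$, gives $x(N)\leftarrow y(\pi N)$;
- a decrement followed by $y$, with zero branch $z$, gives $x(\pi N)\leftarrow y(N)$ and $x(\pi m+j)\leftarrow z(\pi m+j)$ for $0<j<\pi$;
- the halting instruction gives $x(N)\leftarrow w(N)$.

Each atom $x(N)$ has exactly one rule, and following these rules leads to an atom of $w$ after finitely many steps. So these atoms can be eliminated. It remains to add $u(N)\leftarrow\mathit{pow}_\ell(N),\,\mathit{start}(N)$, where $\mathit{start}$ is the initial instruction.

If $w$ is true only at 2 and $g$ is a characteristic function, this defines $\{\ell^n\mid n\in X\}$ for any decidable $X$.

(b) Write $|N|$ for the binary length of $N$. Since $\log_23$ is irrational, every $N$ is a binary prefix of some power of 3. Let $n_0,n_1,\dots$ be a computable sequence in which every number occurs infinitely often. Compute successively numbers $N_i$ and $P_i$ such that

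- $N_i$ is $2n_i+1$ times a power of 2;
- $P_i$ is a power of 3 with binary prefix $N_i$;
- $|N_{i+1}|>|P_i|$.

By (a) we can define three predicates. The predicate $\mathit{seed}$ holds exactly at the $P_i$. The predicate $\mathit{bit}$ has the value $w[n_i]$ at $P_i$ and is false elsewhere. The predicate $\mathit{top}$ holds exactly at the powers of 2 whose length is some $|N_i|$. For $z\in\{\mathit{seed},\mathit{bit}\}$, put
$$\begin{aligned}
\mathit{stop}(N)&\equiv\mathit{top}(N)\lor(\neg\mathit{pow}_2(N)\land\mathit{stop}(N-1)),\\
z^*(N)&\equiv z(N)\lor\big(\neg\mathit{stop}(2N)\land(z^*(2N)\lor z^*(2N+1))\big),\\
\mathit{hit}(N)&\equiv\mathit{stop}(N)\land\mathit{seed}^*(N),\\
\mathit{val}(N)&\equiv(\mathit{hit}(N)\land\mathit{bit}^*(N))\lor(\neg\mathit{hit}(N)\land\mathit{val}(2N)),\\
u(n)&\equiv\mathit{val}(2n+1).
\end{aligned}$$

We eliminate these predicates in order. First, $\mathit{stop}(N)$ holds exactly if $|N|$ is some $|N_i|$. The recursion for $z^*$ therefore ends just before the next such length.

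For $|N|=|N_i|$, the value $z^*(N)$ is the disjunction of $z$ over all numbers with prefix $N$ and length below $|N_{i+1}|$. The only seed in this range of lengths is $P_i$. So $\mathit{hit}$ holds exactly at the $N_i$, and $\mathit{bit}^*(N_i)=w[n_i]$.

Finally, for each $n$ the sequence $((2n+1)2^e)_{e\ge0}$ contains infinitely many $N_i$, all with $n_i=n$. The recursion for $\mathit{val}$ therefore ends from every argument, and $u(n)=w[n]$.

(c) By (a) we may assume that $w$ is false outside the powers of 2. The schema $u(n)\leftarrow w(n+m)$ then has the required effect.

(d) By (a), define $w_1$ with $w_1[2m+1]=w[m]$ and false elsewhere. By (a) and (b), define $w_2$ as the decidable set
$$\{2^{2\langle n,j\rangle+1}+2^{2n}\mid n,j\in\mathbb N\}.$$
Add the pair schema $u'(N)\leftarrow w_1(m),\,w_2(m+N)$. By uniqueness of binary expansions, $2^{2m+1}+2^{2n}$ lies in $w_2$ exactly if $m=\langle n,j\rangle$ for some $j$. Hence $u'[2n]=\bigvee_jw[\langle n,j\rangle]$, and we put $u[n]=u'[2n]$ by (a). ∎

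## C Decided and Uniquely Solvable Programs

By Lemmas 4 and 5 it suffices to give systems of equations. Those without infinite disjunctions yield drifting programs, and those using only $\bigvee_{m\ge n}$ and its dual yield fail-stop programs. To obtain a schedule $\{n\mid x[n]\}$, we apply Lemma 5(b) and then add the finitely many elements lost in Lemma 4.

We use the following classical facts. Here $W_e$ is the $e$-th c.e. set, $W_{e,s}$ is the part enumerated in $s$ steps, and trees are non-empty, prefix-closed subsets of $\mathbb N^*$.

- **(F1)** The set $\{e\mid W_e=\mathbb N\}$ is $\Pi^0_2$-complete, and $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete [18].
- **(F2)** For each $\Pi^1_1$ set $X$ there are uniformly computable trees $V_n$ such that $V_n$ is well-founded exactly if $n\in X$. If $X$ is $\Pi^1_1$-complete, the ranks of the well-founded $V_n$ are unbounded below $\omega_1^{\mathrm{CK}}$ [17].
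- **(F3)** Every hyperarithmetical set is many-one reducible to a set $C$ for which $\{C\}$ is a $\Pi^0_2$ class [17, Ch. II]. Equivalently, there is a decidable set $J$ of binary words such that the characteristic sequence of $C$ is the only sequence with infinitely many prefixes in $J$.

*Proof of Proposition 3.* For drifting clocks, take
$$\mathit{in}[n,s]\equiv(n\in W_{e,s})\lor\mathit{in}[n,s+1].$$
If $W_e=\mathbb N$, the least fixed point makes everything true. Otherwise, the all-true valuation and the valuation that makes $\mathit{in}[n,s]$ true exactly for $n\in W_e$ are two distinct total fixed points.

For fail-stop clocks, take
$$\begin{aligned}
\mathit{in}[n,s]&\equiv(n\in W_{e,s})\lor\mathit{in}[n,s+1]\lor\mathit{some}[0],\\
\mathit{all}[n]&\equiv\textstyle\bigwedge_{m\ge n}\mathit{in}[m,0],\\
\mathit{some}[n]&\equiv\textstyle\bigvee_{m\ge n}\mathit{all}[m].
\end{aligned}$$
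If $W_e$ is cofinite, the least fixed point makes some $\mathit{all}[n]$ true, hence $\mathit{some}[0]$, and hence everything. Otherwise there is a second total fixed point besides the all-true one. It makes $\mathit{in}[n,s]$ true exactly for $n\in W_e$, and it makes $\mathit{all}$ and $\mathit{some}$ false. Both claims now follow from (F1).

For arbitrary clocks and a computable tree $V$, take
$$\mathit{ill}[\sigma]\equiv(\sigma\in V)\land\textstyle\bigvee_j\mathit{ill}[\sigma j].\tag{$**$}$$
If $V$ is well-founded, the least fixed point makes everything false. Otherwise the nodes on infinite paths give a second total fixed point besides the all-false one. Apply (F2). ∎

*Proof of Proposition 4.* For predicates $v_0,\dots,v_j$, take
$$v_0[0]\equiv\mathrm{true},\qquad v_i[n+1]\equiv v_i[n],\qquad v_{i+1}[0]\equiv\textstyle\bigwedge_{m\geq0} v_i[m].$$
Every atom becomes true, and $v_i[n]$ first does so at stage $\omega\cdot i+n+1$. Elimination does not delay closure. By Lemma 4(b), the resulting program is therefore decided and has closure ordinal at least $\omega\cdot j$.

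For the second claim, let $V$ join under a common root the trees that (F2) gives for a $\Pi^1_1$-complete set. In $(**)$, a node of $V$ whose subtree is well-founded of rank $\rho$ first becomes false at stage $\rho+1$. So the program does not close before $\omega_1^{\mathrm{CK}}$, and Prop. 1 gives equality. ∎

*Proof of Proposition 5.* Let $X$ be the given set.

(a) Take $x[n]\equiv(n\in X)$.

(b) Let $g$ reduce $X$ to $C$, with $C$ and $J$ as in (F3). Let $\sigma$ range over binary words, and take
$$\begin{aligned}
&z[n]\equiv\neg z'[n],\qquad z'[n]\equiv\neg z[n],\qquad x[n]\equiv z[g(n)],\\
&\mathit{pre}[\varepsilon]\equiv\mathrm{true},\qquad\mathit{pre}[\sigma1]\equiv\mathit{pre}[\sigma]\land z[|\sigma|],\qquad\mathit{pre}[\sigma0]\equiv\mathit{pre}[\sigma]\land\neg z[|\sigma|],\\
&\mathit{good}[\sigma]\equiv\mathit{pre}[\sigma]\land(\sigma\in J),\\
&\mathit{bad}[n]\equiv\neg\mathit{bad}[n]\land\neg\textstyle\bigvee_{m\ge n}\mathit{good}[m].
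\end{aligned}$$
Without the last equation, the total fixed points correspond to arbitrary choices of the sequence $z$, and $\mathit{good}$ holds exactly at the prefixes of $z$ that lie in $J$.

The equation for $\mathit{bad}[n]$ has a two-valued solution exactly if its disjunction is true, and that solution is then unique. So a choice of $z$ extends to a total fixed point exactly if it has infinitely many prefixes in $J$, and the extension is unique. There is thus a single total fixed point, and in it $z=C$ and $x=X$.

(c) Both $X$ and its complement are $\Pi^1_1$. By (F2), choose trees $V_n$ and $V'_n$ that are well-founded exactly if $n\in X$ and $n\notin X$, respectively.

In game $n$, two players start at the roots and move alternately. The first extends her node in $V'_n$ by one entry, the second extends his node in $V_n$, and whoever cannot move loses. One of the two trees is well-founded, so every play is finite. The player whose tree has an infinite path wins by following it. Hence the first player wins exactly if $n\in X$. Take
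$$\mathit{win}[n,\sigma]\equiv\textstyle\bigvee_j\big((\sigma j\text{ is a legal sequence of moves in game }n)\land\neg\mathit{win}[n,\sigma j]\big)$$
and $x[n]\equiv\mathit{win}[n,\varepsilon]$. By well-founded induction on the legal sequences of moves, the least fixed point is total and has $x=X$. ∎
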